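# Linear convergence of an inexact ADMM for nonconvex and nonsmooth optimization without separation of stationary values

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact alternating direction method of multipliers (I-ADMM) of Bai, Zhang and Zhang is known to converge R-linearly under a local error bound, provided that the stationary values are separated, the nonsmooth term is locally weakly convex and the iterates have a cluster point. We add a second phase, which restarts ADMM with a finite list of proximal anchors. Under the hypotheses of their global convergence theorem and the same error bound, we prove R-linear convergence without separation and without a cluster point, and we relax weak convexity to a uniform form of prox-regularity. If both terms of the objective are weakly convex, a stationary point exists and the error bound is uniform over objective levels, then the second phase converges by itself, without smoothness or any range condition. Near a solution, and with known constants, halving the residual takes at most $(C\kappa)^{p+2}$ iterations, where $\kappa$ is the error bound constant and $p$ is the number of nonconvex directions. Two lower bounds show that the modification and its exponential cost are both necessary. Without separation, the original I-ADMM can converge as slowly as $1/\log k$. For $p\ge2$ and $\kappa\ge16$, every deterministic first-order method needs, in the worst case, at least a constant multiple of $(\kappa/8)^p\log(1/\epsilon)/\log\kappa$ queries as $\epsilon\to0$.

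**Keywords** Nonconvex optimization · Nonsmooth optimization · Inexact ADMM · Error bound · Linear convergence rate · Lower complexity bound

**Mathematics Subject Classification** 65K10 · 65Y20 · 90C26

## 1 Introduction

This paper concerns the separable problem

$$\min_{(x,y)\in\mathbb R^{n_x}\times\mathbb R^{n_y}}F(x,y):=f(x)+g(y)\quad\text{subject to}\quad Ax+By=b,\tag{1.1}$$

where $f$ and $g$ are proper, lower semicontinuous and possibly nonconvex. With $w=(x,y,\lambda)$, its Lagrangian and augmented Lagrangian are

$$\mathcal L(w)=F(x,y)-\lambda^{\mathsf T}(Ax+By-b),\qquad \mathcal L_\beta(w)=\mathcal L(w)+\frac\beta2\|Ax+By-b\|^2 .$$

The alternating direction method of multipliers (ADMM) minimizes $\mathcal L_\beta$ in $y$, then in $x$, and then updates $\lambda$.

Bai, Zhang and Zhang [2] studied an inexact version, I-ADMM, with relative error criteria, an expansion linesearch and a dual stepsize $s\in(0,2)$. Their global convergence theorem [2, Theorem 4.2] assumes that $\nabla f$ is Lipschitz continuous, that $\mathrm{Range}(B)\cup\{b\}\subseteq\mathrm{Range}(A)$, that the parameters satisfy [2, (4.14)–(4.16)], and that a potential energy is bounded below. We call these the *basic hypotheses*. Their main result [2, Theorems 4.4 and 4.5] is R-linear convergence under four further conditions, in which $\Omega^*$ denotes the set of stationary points.

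- **(H1)** On every sublevel set of $\mathcal L_\beta$, the bound $\mathrm{dist}(w,\Omega^*)\le\kappa\,\mathrm{dist}(0,\partial\mathcal L_\beta(w))$ holds for some $\kappa$ whenever the right side is small enough.
- **(H2)** Stationary points with different objective values are at least a fixed distance apart.
- **(H3)** The function $g$ is weakly convex, with uniform constants, near the $y$-components of $\Omega^*$.
- **(H4)** The iterates have a cluster point.

The pairing of an error bound with the separation condition (H2) goes back to Luo and Tseng [10] and is standard in nonconvex rate analysis [18, 20, 21]. For the sum of a smooth and a convex function, the two conditions imply the Kurdyka–Łojasiewicz (KL) inequality with exponent $1/2$ [8]. Related implications appear in [13], and in [14] for local minimizers of $C^2$ functions.

The KL inequality is the other usual route to convergence of the iterates of nonconvex ADMM [3, 7, 22]. Recently, Lin, Yang, Chen and Ma [9] treated two nonsmooth blocks under a subtransversality condition, and obtained a linear rate when the KL exponent is at most $1/2$. Without a range condition, Maia, Monteiro and Silva [11] obtained an $O(\epsilon^{-3})$ complexity bound. For convex problems, an error bound by itself gives a linear rate [4]. We know of no corresponding result for nonconvex problems whose stationary values may accumulate. On such problems the KL property can fail altogether, as Sect. 5 shows.

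We propose an anchored I-ADMM that covers this case. Its main features are the following.

(a) *Linear convergence needs neither (H2) nor (H4).* Under the basic hypotheses, (H1) and (H3), the method converges R-linearly to a stationary point without knowing the constants in (H1) or (H3). Moreover, (H3) can be replaced by a uniform prox-regularity condition, which allows manifold constraints and $\ell_q$ penalties when $\Omega^*$ is compact (Theorem 4.3 and Corollary 4.1).

(b) *For weakly convex problems, smoothness and the range condition can also be dropped.* If a stationary point exists and the error bound is uniform over levels, R-linear convergence holds from any start at which a subgradient is available, for every $\beta>0$ and $s\in(0,2)$ with a suitable proximal term (Theorem 4.2).

(c) *The rate is explicit.* Near a solution and with known constants, each halving of the residual costs at most $(C\kappa)^{p+2}$ iterations. Here $p$ counts the directions in which the objective may be nonconvex, and $C$ depends on the modulus of nonconvexity, the parameters, $\|A\|$ and $\|B\|$, but not on the dimension (Theorem 4.1).

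(d) *The algorithm has to be changed, and the exponential cost cannot be avoided.* If only (H2) is removed, the theorem of [2] is false (Theorem 5.1). For $p\ge2$, no deterministic first-order method avoids a factor of order $(\kappa/8)^p/\log\kappa$ (Theorem 5.2).

In the general setting of (a) one has $p=n_x+n_y$. When (H2) does hold, the original I-ADMM is therefore the better method, and it can be kept running in parallel. Our results are theoretical, and we report no experiments.

Several ingredients are borrowed. Proximal anchors appear in the smoothed ADMM of Zhang and Luo [23]. Enumeration over the nonconvex directions only is used by Vavasis [19] for indefinite quadratic programming. Restarting after a fixed reduction of a residual is used in [1], and accepting nonmonotone steps by a residual test is used in [17]. Lemma 4.1 is a perturbed form of the contraction inequality for convex proximal ADMM, as in [5]. The lower bound combines a resisting oracle [12] with a theorem of Hollender and Zampetakis [6].

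Section 2 fixes notation and Sect. 3 describes the method. Section 4 proves linear convergence, Sect. 5 proves the lower bounds, and Sect. 6 concludes.

## 2 Notation and preliminaries

We write

$$v=(x,y),\quad w=(v,\lambda),\quad M=[A\ \ B],\quad r(v)=Mv-b,\quad \mu=\max\{1,\|M\|\}.$$

Norms are Euclidean, $\|z\|_H^2=z^{\mathsf T}Hz$, and $\mathbb B(z,a)$ is a closed ball. The symbol $\partial$ denotes the limiting subdifferential [16, Definition 8.3], so that $\partial F=\partial f\times\partial g$. The stationary set is

$$\Omega^*=\{w:\ M^{\mathsf T}\lambda\in\partial F(v),\ r(v)=0\}.$$

A *certified point* is a pair $(w,\zeta)$ with $\zeta\in\partial F(v)$. Its *residual* is

$$\mathcal R(w,\zeta)=\big\|\big(\zeta-M^{\mathsf T}\lambda,\ r(v)\big)\big\|\ \ge\ \mathrm{dist}(0,\partial\mathcal L(w)).$$

Throughout, $P=\mathrm{diag}(P_x,P_y)$ is a fixed matrix with $p$ orthonormal rows, which span the directions of possible nonconvexity. The choice $P=I$ imposes no structure, and $p=0$ corresponds to convexity.

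**Definition 2.1** Let $\sigma\ge0$ and $\delta\in(0,\infty]$. Condition $W(w,\delta,\sigma)$ holds at $w=(x,y,\lambda)$ if

$$f(x'')\ge f(x')+\langle\zeta,x''-x'\rangle-\frac\sigma2\|P_x(x''-x')\|^2\tag{2.1}$$

for all $x',x''\in\mathbb B(x,\delta)$ and $\zeta\in\partial f(x')\cap\mathbb B(A^{\mathsf T}\lambda,\delta)$, and if the same statement holds with $(g,y,P_y,B)$ in place of $(f,x,P_x,A)$.

The condition persists when $\sigma$ increases or $\delta$ decreases. By the triangle inequality,

$$W(w,\delta,\sigma)\ \Longrightarrow\ W(w',\delta-\mu\|w'-w\|,\sigma)\tag{2.2}$$

whenever the new radius is positive.

**Lemma 2.1** *Suppose $W(w,\delta,\sigma)$ holds. Let $(w_i,\zeta_i)$ be certified points with $\mathcal R(w_i,\zeta_i)\to0$ and $w_i\to w^*$, where $\mu\|w^*-w\|<\delta$. Then $w^*\in\Omega^*$.*

*Proof* We have $r(v^*)=0$ and $\zeta_i\to M^{\mathsf T}\lambda^*$. For large $i$, (2.1) applies with $x'=x_i$. Lower semicontinuity then gives

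$$f(x'')\ge f(x^*)+\langle A^{\mathsf T}\lambda^*,x''-x^*\rangle-\frac\sigma2\|x''-x^*\|^2\qquad\text{for all }x''\in\mathbb B(x,\delta).$$

Taking $x''=x_i$ shows that $f(x^*)$ is finite. Hence $A^{\mathsf T}\lambda^*\in\partial f(x^*)$. The argument for $g$ is the same. □

## 3 Algorithm description

Fix $\beta>0$, $s\in(0,2)$ and a proximal parameter

$$\eta>\max\Big\{0,\ \frac{s-1}{2-s}\|A\|^2\Big\}.\tag{3.1}$$

Given $\sigma\ge0$ and an *anchor* $u=(u_x,u_y)\in\mathbb R^p$, we apply proximal ADMM to the objective $F(v)+\sigma\|Pv-u\|^2$. The two subproblems at iteration $t$ have the objectives

$$\Phi_y(y)=\mathcal L_\beta(x_t,y,\lambda_t)+\sigma\|P_yy-u_y\|^2+\frac{\beta\eta}2\|y-y_t\|^2,$$

$$\Phi_x(x)=\mathcal L_\beta(x,y_{t+1},\lambda_t)+\sigma\|P_xx-u_x\|^2+\frac{\beta\eta}2\|x-x_t\|^2 .$$

Each of them is $g$ or $f$ plus a quadratic. Subtracting the gradients of these quadratics from $\xi_y\in\partial\Phi_y(y_{t+1})$ and $\xi_x\in\partial\Phi_x(x_{t+1})$ therefore gives a subgradient $\zeta_{t+1}\in\partial F(v_{t+1})$.

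For positive integers $\kappa$ and $N$, put $K=(N\kappa)^2$. Let $\mathcal U$ be a maximal $1/N$-separated subset of $\mathbb B(0,\kappa)\subset\mathbb R^p$. Every point of this ball is within $1/N$ of $\mathcal U$, and a comparison of volumes gives $|\mathcal U|\le(3N\kappa)^p$.

> **Algorithm 3.1** (anchored I-ADMM)
>
> **Input:** $\sigma$, $\kappa$, $N$ and a certified point $(w^0,\zeta^0)$.
>
> **For** $k=0,1,2,\dots$, set $\rho_k=\mathcal R(w^k,\zeta^k)$ and $\Delta_k=N\kappa\rho_k$. Stop if $\rho_k=0$. Otherwise perform the following *sweep*.
>
> For each $z\in\mathcal U$, set $u=Pv^k+\rho_kz$ and $w_0=w^k$, and for $t=0,\dots,K-1$ do:
>
> 1. Find $y_{t+1}\in\mathbb B(y^k,\Delta_k)$ and $\xi_y\in\partial\Phi_y(y_{t+1})$ with $\|\xi_y\|\le\rho_k/(2K)$. If there is no such pair, pass to the next $z$.
> 2. Find $x_{t+1}\in\mathbb B(x^k,\Delta_k)$ and $\xi_x\in\partial\Phi_x(x_{t+1})$ with $\|\xi_x\|\le\rho_k/(2K)$. If there is no such pair, pass to the next $z$.
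> 3. Set $\lambda_{t+1}=\lambda_t-s\beta\,r(v_{t+1})$.
> 4. If $\mathcal R(w_{t+1},\zeta_{t+1})\le\rho_k/2$ and $\|w_{t+1}-w^k\|\le\Delta_k$, set $(w^{k+1},\zeta^{k+1})=(w_{t+1},\zeta_{t+1})$ and end the sweep.
>
> If $\mathcal U$ is exhausted, report *failure*.

The subproblems are solved to an accuracy proportional to the current residual, and no decrease of the objective is required. Steps 1 and 2 can be carried out by minimizing over the indicated balls. An anchor may also be skipped when such a minimizer lies on the boundary, because this never happens for the anchor used in Lemma 4.2.

A sweep consists of at most

$$T=(N\kappa)^2(3N\kappa)^p\tag{3.2}$$

ADMM iterations. As long as no sweep fails, Step 4 gives

$$\rho_k\le2^{-k}\rho_0,\qquad \|w^{k'}-w^k\|\le2N\kappa\rho_k\quad(k'\ge k).\tag{3.3}$$

Thus a run that never fails converges R-linearly, both in $k$ and in the total number of ADMM iterations. If $\rho_k=0$, then $w^k\in\Omega^*$ and we regard the sequence as constant from then on.

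The next algorithm removes the need to know $\sigma$ and $\kappa$. It uses a *base method* that generates certified points, such as the I-ADMM of [2].

> **Algorithm 3.2** (two-phase I-ADMM)
>
> **For** $j=1,2,\dots$
>
> 1. Advance the base method until it produces a certified point with residual at most $16^{-j}$.
> 2. Run Algorithm 3.1 from this point with $\kappa=N=2^j$ and $\sigma=j$. Interrupt the run if a sweep fails or if $\mathcal L(w^k)>\mathcal L(w^0)+1$.

## 4 Convergence analysis

The main theorem uses two assumptions.

**Assumption 4.1** For every $\Lambda\in\mathbb R$ there are $\kappa^*,\epsilon^*>0$ such that

$$\mathrm{dist}(w,\Omega^*)\le\kappa^*\,\mathcal R(w,\zeta)\tag{4.1}$$

for all certified points with $\mathcal R(w,\zeta)\le\epsilon^*$ and $\mathcal L(w)\le\Lambda$.

**Assumption 4.2** There are $\sigma^*\ge0$ and $\delta^*>0$ such that $W(\bar w,\delta^*,\sigma^*)$ holds for all $\bar w\in\Omega^*$.

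Condition (H1), which is [2, Assumption 4.3(a)], implies Assumption 4.1. Indeed, every certified point satisfies

$$\mathrm{dist}(0,\partial\mathcal L_\beta(w))\le(1+\beta\mu)\mathcal R(w,\zeta),\qquad \mathcal L_\beta(w)\le\mathcal L(w)+\frac\beta2\mathcal R(w,\zeta)^2 .$$

Condition (H3), which is [2, Assumption 4.3(c)], requires inequality (2.1) for $g$, with $P_y=I$, at all nearby points and for *all* subgradients. Together with Lipschitz continuity of $\nabla f$, it implies Assumption 4.2 with $P=I$.

Assumption 4.2 is weaker because it involves only subgradients near $M^{\mathsf T}\bar\lambda$. If $\Omega^*$ is compact, it holds with $P=I$ whenever $f$ and $g$ are prox-regular and subdifferentially continuous at the stationary pairs [16, Definitions 13.27 and 13.28]. This includes indicator functions of spheres and the penalties $\sum_i|y_i|^q$ with $0<q<1$, which in general violate (H3).

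### 4.1 Technical preliminaries

In this subsection, $C$ denotes positive constants that depend only on $\beta,s,\eta,\|A\|$ and $\|B\|$. For a fixed anchor $u$, write

$$r_{t+1}=r(v_{t+1}),\qquad d=(d_x,d_y)=v_{t+1}-v_t,\qquad \xi_t=(\xi_x,\xi_y),$$

$$H=\mathrm{diag}\big(\beta(\eta I+A^{\mathsf T}A),\ \beta\eta I,\ (s\beta)^{-1}I\big).$$

By (3.1), there is $\nu\in(0,2-s)$ with $\eta>\max\{0,1/\nu-1\}\|A\|^2$. Since $2\langle Ad_x,r\rangle\le\nu\|r\|^2+\|Ad_x\|^2/\nu$, there is $c_0>0$, depending only on $\beta,s,\eta,\|A\|$, such that for all $r$ and $d$,

$$\beta\big[(2-s)\|r\|^2-2\langle Ad_x,r\rangle+\|Ad_x\|^2+\eta\|d\|^2\big]\ge c_0\big(\|r\|^2+\|d\|^2\big).\tag{4.2}$$

Define

$$S_t=c_0\big(\|r_{t+1}\|^2+\|d\|^2\big)+2\sigma\|Pv_{t+1}-u\|^2 .$$

**Lemma 4.1** *Every completed iteration satisfies*

$$\mathcal R(w_{t+1},\zeta_{t+1})^2\le2\|\xi_t\|^2+C(1+\sigma)S_t.\tag{4.3}$$

*If, in addition, $\bar w\in\Omega^*$ and*

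$$\langle\zeta_{t+1}-M^{\mathsf T}\bar\lambda,\ v_{t+1}-\bar v\rangle\ge-\sigma\|P(v_{t+1}-\bar v)\|^2,\tag{4.4}$$

*then*

$$\|w_{t+1}-\bar w\|_H^2+S_t\le\|w_t-\bar w\|_H^2+2\sigma\|P\bar v-u\|^2+2\|\xi_t\|\,\|v_{t+1}-\bar v\|.\tag{4.5}$$

*Proof* Put $\hat\zeta=\zeta_{t+1}+2\sigma P^{\mathsf T}(Pv_{t+1}-u)$. Since $Ax_t+By_{t+1}-b=r_{t+1}-Ad_x$, the definitions of $\xi_x$ and $\xi_y$ give

$$\hat\zeta-M^{\mathsf T}(\lambda_t-\beta r_{t+1})=\xi_t-\beta\eta d+\beta\,(0,\ B^{\mathsf T}Ad_x).\tag{4.6}$$

Also $\lambda_t-\beta r_{t+1}=\lambda_{t+1}+(s-1)\beta r_{t+1}$. Hence

$$\mathcal R(w_{t+1},\zeta_{t+1})\le\|\xi_t\|+2\sigma\|Pv_{t+1}-u\|+C(\|d\|+\|r_{t+1}\|),$$

and (4.3) follows by squaring.

Next, apply the identity $2\langle a,a-e\rangle-\|a-e\|^2=\|a\|^2-\|e\|^2$ with $a=Pv_{t+1}-u$ and $e=P\bar v-u$. It turns (4.4) into

$$\langle\hat\zeta-M^{\mathsf T}\bar\lambda,\ v_{t+1}-\bar v\rangle\ge\sigma\|Pv_{t+1}-u\|^2-\sigma\|P\bar v-u\|^2.\tag{4.7}$$

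We have $M(v_{t+1}-\bar v)=r_{t+1}$, and so $B(y_{t+1}-\bar y)=r_{t+1}-A(x_{t+1}-\bar x)$. By (4.6), the left side of (4.7) equals

$$\langle\lambda_t-\bar\lambda,r_{t+1}\rangle-\beta\|r_{t+1}\|^2+\beta\langle Ad_x,r_{t+1}\rangle-\beta\langle Qd,v_{t+1}-\bar v\rangle+\langle\xi_t,v_{t+1}-\bar v\rangle,$$

where $Q=\mathrm{diag}(\eta I+A^{\mathsf T}A,\ \eta I)$. Moreover,

$$2\langle\lambda_t-\bar\lambda,r_{t+1}\rangle=\frac{\|\lambda_t-\bar\lambda\|^2-\|\lambda_{t+1}-\bar\lambda\|^2}{s\beta}+s\beta\|r_{t+1}\|^2,$$

$$2\langle Qd,v_{t+1}-\bar v\rangle=\|v_{t+1}-\bar v\|_Q^2-\|v_t-\bar v\|_Q^2+\|d\|_Q^2 .$$

Multiplying (4.7) by two, inserting these identities and using (4.2) gives (4.5). □

The next lemma is the central step. It compares the iterates with a single nearby stationary point and never compares the objective values of two stationary points. This is why (H2) plays no role.

**Lemma 4.2** *There is $N_0\ge2\mu$, depending only on $\beta,s,\eta,\|A\|,\|B\|$, with the following property. Let $N\ge N_0(1+\sigma)$ and $\rho_k>0$. If*

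$$\mathrm{dist}(w^k,\Omega^*)\le\kappa\rho_k\quad\text{and}\quad W(w^k,N^2\kappa\rho_k,\sigma)\ \text{holds},$$

*then the $k$-th sweep does not fail.*

*Proof* Write $\rho=\rho_k$, $\Delta=N\kappa\rho$ and $\Theta=\sqrt{1+\sigma}\,\kappa\rho$. Note that $\Theta\le\Delta/N_0$. Lemma 2.1, applied to a minimizing sequence in $\Omega^*$, gives $\bar w\in\Omega^*$ with $\|w^k-\bar w\|\le\kappa\rho$. By the choice of $\mathcal U$, one of the anchors satisfies

$$\|P\bar v-u\|\le\rho/N.\tag{4.8}$$

Suppose that the sweep fails. We follow the iterations for this anchor and derive a contradiction.

*Step 1: a bound on the iterates.* Suppose that iterations $0,\dots,t-1$ have been completed and satisfy (4.4), where $t\le K$. Let $h_-$ and $h_+$ be the extreme eigenvalues of $H$, and put $a=\max_{i\le t}\|w_i-\bar w\|_H$. We sum (4.5), using (4.8), $K=N^2\kappa^2$ and $\|\xi_i\|\le\rho/K$. For every $t'\le t$ this gives

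$$\|w_{t'}-\bar w\|_H^2+\sum_{i<t'}S_i\le(h_++2\sigma)\kappa^2\rho^2+2h_-^{-1/2}\rho\,a .$$

Choosing $t'$ to attain the maximum shows that $a\le C\Theta$. Therefore

$$\|w_t-\bar w\|_H^2+\sum_{i<t}S_i\le C\Theta^2,\tag{4.9}$$

with a constant independent of $t$ and $N_0$.

*Step 2: if $t<K$, iteration $t$ is also completed and satisfies (4.4).* Write $\Phi_y=g+q$, where $q$ is quadratic with

$$\nabla^2q\succeq2\sigma P_y^{\mathsf T}P_y+\beta\eta I,\qquad \|\nabla^2q\|\le C(1+\sigma).$$

The vector

$$\gamma=B^{\mathsf T}\bar\lambda+\nabla q(\bar y)=B^{\mathsf T}(\bar\lambda-\lambda_t)+\beta B^{\mathsf T}A(x_t-\bar x)+2\sigma P_y^{\mathsf T}(P_y\bar y-u_y)+\beta\eta(\bar y-y_t)$$

has norm at most $C\Theta$, by (4.8), (4.9) and $N\ge\sigma$.

Condition $W(w^k,N\Delta,\sigma)$ applies to the pair $(\bar y,B^{\mathsf T}\bar\lambda)$. It gives

$$\Phi_y(y)\ge\Phi_y(\bar y)+\langle\gamma,y-\bar y\rangle+\frac{\beta\eta}2\|y-\bar y\|^2\qquad\text{for all }y\in\mathbb B(y^k,\Delta).$$

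Hence a minimizer of $\Phi_y$ over this ball lies within $2\|\gamma\|/(\beta\eta)\le C\Theta$ of $\bar y$. For large $N_0$ it is an interior point, and so it is stationary. Thus Step 1 of the algorithm has a solution.

Now let $(y_{t+1},\xi_y)$ be any solution of that step, and put $\zeta_y=\xi_y-\nabla q(y_{t+1})\in\partial g(y_{t+1})$. Then

$$\|\zeta_y-B^{\mathsf T}\bar\lambda\|\le\|\xi_y\|+\|\gamma\|+\|\nabla^2q\|\,\|y_{t+1}-\bar y\|\le C(1+\sigma)\Delta .$$

For large $N_0$ it follows that $\|\zeta_y-B^{\mathsf T}\lambda^k\|\le N\Delta$, so condition $W$ applies to $(y_{t+1},\zeta_y)$ as well. Adding the two instances of (2.1) gives

$$\langle\zeta_y-B^{\mathsf T}\bar\lambda,\ y_{t+1}-\bar y\rangle\ge-\sigma\|P_y(y_{t+1}-\bar y)\|^2.\tag{4.10}$$

With the lower bound on $\nabla^2q$, this yields

$$\langle\xi_y-\gamma,\ y_{t+1}-\bar y\rangle\ge\beta\eta\|y_{t+1}-\bar y\|^2 ,$$

and therefore $\|y_{t+1}-\bar y\|\le C\Theta$.

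For the $x$-subproblem, the vector corresponding to $\gamma$ is

$$A^{\mathsf T}(\bar\lambda-\lambda_t)+\beta A^{\mathsf T}B(y_{t+1}-\bar y)+2\sigma P_x^{\mathsf T}(P_x\bar x-u_x)+\beta\eta(\bar x-x_t).$$

Its norm is again at most $C\Theta$. The same argument shows that Step 2 of the algorithm has a solution, and that every solution satisfies the analogue of (4.10). Adding the two inequalities gives (4.4).

*Step 3: acceptance.* By induction, all $K$ iterations are completed and (4.9) holds for every $t\le K$. Hence some $t<K$ satisfies

$$S_t\le C\Theta^2/K=C(1+\sigma)\rho^2/N^2 .$$

For this $t$ and large $N_0$, (4.3) and (4.9) give

$$\mathcal R(w_{t+1},\zeta_{t+1})^2\le\Big(\frac2{K^2}+\frac{C(1+\sigma)^2}{N^2}\Big)\rho^2\le\frac{\rho^2}4,\qquad \|w_{t+1}-w^k\|\le C\Theta\le\Delta .$$

So Step 4 accepts $w_{t+1}$, which is a contradiction. □

### 4.2 Linear convergence rate

We first give a local result with explicit constants.

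**Theorem 4.1** *Let $N\ge N_0(1+\sigma)$ and $\rho_0>0$. Suppose that $W(w^0,2N^2\kappa\rho_0,\sigma)$ holds, and that*

$$\mathrm{dist}(w,\Omega^*)\le\kappa\,\mathcal R(w,\zeta)$$

*for all certified points with $\|w-w^0\|\le2N\kappa\rho_0$ and $\mathcal R(w,\zeta)\le\rho_0$. Then no sweep of Algorithm 3.1 fails, and there is $w^*\in\Omega^*$ such that*

$$\rho_k\le2^{-k}\rho_0,\qquad\|w^k-w^*\|\le2N\kappa\rho_0\,2^{-k}\qquad\text{for all }k\ge0 .$$

*Each sweep takes at most $(N\kappa)^2(3N\kappa)^p$ ADMM iterations.*

*Proof* Suppose $w^k$ has been generated and $\rho_k>0$. By (3.3), $\|w^k-w^0\|\le2N\kappa\rho_0$ and $\rho_k\le\rho_0$. Thus $\mathrm{dist}(w^k,\Omega^*)\le\kappa\rho_k$. Since $N\ge2\mu$, (2.2) gives $W(w^k,N^2\kappa\rho_k,\sigma)$. By Lemma 4.2, the sweep succeeds.

Now (3.3) shows that $\{w^k\}$ converges at the stated rate, and Lemma 2.1 shows that its limit is stationary. The iteration count is (3.2). □

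For weakly convex problems, Algorithm 3.1 needs no base method.

**Theorem 4.2** *Suppose that $f+\frac\sigma2\|P_x\cdot\|^2$ and $g+\frac\sigma2\|P_y\cdot\|^2$ are convex and that $\Omega^*\ne\emptyset$. Suppose also that (4.1) holds, for some $\kappa^*\ge1$ and $\epsilon^*>0$, at all certified points with residual at most $\epsilon^*$. Run Algorithm 3.1 from any certified point with $N\ge N_0(1+\sigma)$ and $\kappa=1$. After each failure, double $\kappa$ and repeat the sweep.*

*Then only finitely many failures occur, and $\{w^k\}$ converges R-linearly to a stationary point. If $\epsilon<\rho_0\le\epsilon^*$, a residual at most $\epsilon$ is reached within*

$$(2N\kappa^*)^2(6N\kappa^*)^p\big(\lceil\log_2(\rho_0/\epsilon)\rceil+1\big)\tag{4.11}$$

*ADMM iterations.*

*Proof* Condition $W(w,\infty,\sigma)$ holds at every $w$. By Lemma 4.2, the $k$-th sweep succeeds as soon as $\kappa\rho_k\ge\mathrm{dist}(w^k,\Omega^*)$. Hence each $w^{k+1}$ is found after finitely many doublings, and $\rho_k\le\epsilon^*$ after finitely many sweeps. From then on, a failure is possible only if $\kappa<\kappa^*$. So $\kappa$ is eventually constant, and convergence follows from (3.3) and Lemma 2.1.

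If $\rho_0\le\epsilon^*$, then $\kappa<2\kappa^*$ throughout. By (3.2), each successful sweep costs at most $(2N\kappa^*)^2(6N\kappa^*)^p$ iterations. The failed sweeps have $\kappa<\kappa^*$, and their bounds (3.2) grow by a factor of at least four each time. Their total cost is therefore at most the same number. This proves (4.11). □

**Remark 4.1** Theorem 4.2 does not require differentiability, a condition on $A$ and $B$, or a lower bound on $F$. Its error bound holds automatically when the graphs of $\partial f$ and $\partial g$ are finite unions of polyhedra, because the inverse of $\partial\mathcal L$ is then upper Lipschitz at $0$ [15]. For example, the theorem covers the nonconvex quadratic program of [2, Sect. 6.2] with an arbitrary constraint matrix, whenever that program has a stationary point. There $p$ is the number of negative eigenvalues of the Hessian.

### 4.3 Global convergence with a linear rate

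We now prove the main result.

**Theorem 4.3** *Suppose Assumptions 4.1 and 4.2 hold. Suppose the base method generates certified points whose residuals tend to zero and on which $\mathcal L$ is bounded above. Then Algorithm 3.2 interrupts only finitely many runs. Its last run converges to a stationary point of (1.1), and the convergence is R-linear in the total number of ADMM iterations.*

*Proof* Let $\Lambda-1$ be an upper bound for $\mathcal L$ on the points of the base method. Take $\kappa^*$ and $\epsilon^*$ from Assumption 4.1 for the level $\Lambda$.

We first show that run $j$ is not interrupted when $j$ is large. Its starting point satisfies $\rho_0\le16^{-j}$, and we may assume $\rho_0>0$. For large $j$ we have

$$\rho_0\le\epsilon^*,\qquad\kappa=2^j\ge\kappa^*,\qquad\sigma=j\ge\sigma^*,\qquad N=2^j\ge N_0(1+\sigma).$$

By (4.1), some $\bar w\in\Omega^*$ lies within $2\kappa^*\rho_0$ of $w^0$. Since $2N^2\kappa\rho_0\le2^{1-j}$, Assumption 4.2 and (2.2) give $W(w^0,2N^2\kappa\rho_0,\sigma)$ for large $j$.

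Put $a=2N\kappa\rho_0\le2\cdot4^{-j}$. Let $(w,\zeta)$ be a certified point with $\|w-w^0\|\le a$ and residual at most $\rho_0$. Then

$$\|\zeta-M^{\mathsf T}\lambda^0\|\le\rho_0+\mu a\le2N^2\kappa\rho_0 ,$$

so (2.1) applies to $f$ and $g$ at $(v,\zeta)$. For large $j$ it gives

$$\mathcal L(v,\lambda)\le\mathcal L(v^0,\lambda)+\rho_0a+\frac\sigma2a^2\le\mathcal L(w^0)+2\rho_0a+\frac j2a^2\le\mathcal L(w^0)+1\le\Lambda.\tag{4.12}$$

Hence (4.1) holds at all such points, and Theorem 4.1 shows that no sweep fails. By (3.3) and (4.12), the level test is never triggered either.

It follows that some run is never interrupted. Its index need not be large, so we check its limit separately. By (3.2) and (3.3), this run converges R-linearly to some $w^*$, with $\rho_k\to0$. The level test gives $\mathcal L(w^k)\le\Lambda$, so (4.1) yields $\mathrm{dist}(w^*,\Omega^*)=0$. Choose $\bar w\in\Omega^*$ with $\mu\|w^*-\bar w\|<\delta^*$. Assumption 4.2 and Lemma 2.1 then give $w^*\in\Omega^*$.

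The work done before the last run is finite, so it does not affect R-linear convergence. □

**Corollary 4.1** *Suppose the basic hypotheses and (H1) hold, together with either (H3) or Assumption 4.2 for $P=I$. Then Algorithm 3.2, with $P=I$ and with the I-ADMM of [2] as base method, converges R-linearly to a stationary point of (1.1).*

*Proof* We saw above that Assumptions 4.1 and 4.2 hold. Let $\{w^i\}$ be the I-ADMM iterates. By [2, Theorem 4.2 and (4.27)–(4.29)], the values $\mathcal L(w^i)$ converge, and

$$w^{i+1}-w^i\to0,\qquad r(v^i)\to0,\qquad\nabla f(x^i)-A^{\mathsf T}\lambda^i\to0 .$$

The criterion [2, (3.4)] supplies $\xi^{i+1}\in\partial_y\mathcal L_\beta(x^i,y^{i+1},\lambda^i)$ with $\xi^{i+1}\to0$. Thus

$$\zeta^{i+1}=\big(\nabla f(x^{i+1}),\ \xi^{i+1}+B^{\mathsf T}\lambda^i-\beta B^{\mathsf T}(Ax^i+By^{i+1}-b)\big)$$

certifies $w^{i+1}$, and the residuals tend to zero. Theorem 4.3 now applies. □

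**Remark 4.2** If (H2) and (H3) hold, then (H4) is redundant even for the unmodified I-ADMM. In the proof of [2, Theorem 4.4], the cluster point is used only to obtain

$$\lim_iF(\bar v^i)\le\lim_i\mathcal L(w^i),$$

where $\bar w^i$ is a stationary point nearest to $w^i$. But (2.1), applied at $\bar w^i$ for large $i$, gives

$$\mathcal L(w^i)\ge F(\bar v^i)-\frac{\sigma^*}2\|v^i-\bar v^i\|^2-\|\lambda^i-\bar\lambda^i\|\,\|r(v^i)\| ,$$

and the last two terms tend to zero.

## 5 Sharpness of the results

Both lower bounds come from one construction. It inserts stationary points into a smooth function until the error bound holds, while making those points hard to find.

### 5.1 Inserting stationary points

Let $p\ge2$ and $\theta\in(0,1/16]$. Fix a smooth nonincreasing function $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1/2]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le4$. In this section, *absolute* constants depend only on $\chi$.

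A *nest* is a sequence $q_0=0,q_1,q_2,\dots$ in $\mathbb R^p$ with $\|q_{j+1}-q_j\|\le\theta^j/4$. Let $O_j$ be the open ball with center $q_j$ and radius $\theta^j$. Then $O_{j+1}\subset\mathbb B(q_j,\theta^j/2)$, and the balls shrink to a point $q_\infty$. For a unit vector $e$, define

$$\varphi_e(z)=\langle e,z\rangle-\sum_{j\ge0}(\theta^j-\theta^{j+1})\,\langle e,z-q_j\rangle\,\chi\big(\|z-q_j\|/\theta^j\big).\tag{5.1}$$

The series converges together with its gradient. The Hessians of its terms are bounded by an absolute constant and are supported in annuli with disjoint interiors. Hence $\nabla\varphi_e$ has an absolute Lipschitz constant. Also $|\varphi_e|\le3$ on $O_0$, $\nabla\varphi_e(q_\infty)=0$, and $\varphi_e(z)=\langle e,z\rangle$ outside $O_0$.

On $O_j\setminus O_{j+1}$, the terms with index below $j$ are affine and reduce the slope in direction $e$ from $1$ to $\theta^j$. Since $\chi'\le0$, the $j$-th term reduces it by at most $\theta^j-\theta^{j+1}$. The later terms vanish together with their gradients. Therefore

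$$\|\nabla\varphi_e(z)\|\ge\theta^{j+1}\ge\frac\theta2\|z-q_\infty\|\qquad\text{for }z\in O_j\setminus O_{j+1}.\tag{5.2}$$

Next we fix a family of balls. For $i\in\mathbb Z$, let $\mathcal C_i\subset\mathbb R^p$ consist of the points whose last coordinate is an odd multiple of $2^{i-5}$ and whose other coordinates lie in a fixed maximal $2^{i-5}$-separated subset of $\mathbb R^{p-1}$. The *balls of scale $i$* are the open balls of radius $2^{i-10}$ centered in $\mathcal C_i$. They have three properties:

- every point of $\mathbb R^p$ is within $2^{i-4}$ of $\mathcal C_i$;
- distinct balls whose scales differ by at most two are disjoint;
- no ball meets the hyperplane $\{x_p=0\}$.

Now let $h:\mathbb R^p\to[0,\infty)$ have a $1$-Lipschitz gradient, and put $\omega=\|\nabla h\|$. Call a ball of scale $i$ with center $c$ *active* if $2^{i-1}\le\omega(c)\le2^{i+1}$. At each point $x$ of such a ball,

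$$|i-\log_2\omega(x)|<3/2.\tag{5.3}$$

Hence the active balls are pairwise disjoint.

Set $\tilde h=h$ outside the active balls. On an active ball with center $c$ and radius $a$, let $e=\nabla h(c)/\omega(c)$, let $T_c$ be the affine Taylor polynomial of $h$ at $c$, and set

$$\tilde h(x)=\begin{cases}h(x)+\chi(\|x-c\|/a)\,\big(T_c(x)-h(x)\big),& a/2\le\|x-c\|<a,\\[2pt] h(c)+\frac a2\,\omega(c)\,\varphi_e\big(2(x-c)/a\big),&\|x-c\|<a/2.\end{cases}\tag{5.4}$$

**Lemma 5.1** *For every nest, the function $\tilde h$ has the following properties.*

*(i) $\tilde h\ge0$, and $\nabla\tilde h$ is Lipschitz with an absolute constant $L_0$.*

*(ii) $\tilde h=h$ and $\nabla\tilde h=\nabla h$ outside the active balls, and in particular on $\{x_p=0\}$.*

*(iii) With $Z=\{x:\nabla\tilde h(x)=0\}$, we have $\mathrm{dist}(x,Z)\le\theta^{-1}\|\nabla\tilde h(x)\|$ for all $x$.*

*Proof* On an active ball we have

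$$2^9\le\omega(c)/a\le2^{11},\qquad|T_c-h|\le a^2/2,\qquad\|\nabla T_c-\nabla h\|\le a .$$

The two formulas in (5.4) agree to first order at $\|x-c\|=a/2$. So the correction $\tilde h-h$ on this ball, extended by zero, is $C^1$. Its gradient is $O(a)$ and has an absolute Lipschitz constant.

The corrections live on disjoint balls. A compact set meets only finitely many active balls above any given scale. Hence their sum converges locally uniformly together with its gradient, and that gradient has an absolute Lipschitz constant. This also proves (ii).

Since $h\ge0$, we have $\omega(c)^2\le2h(c)$. On the active ball, therefore,

$$|\tilde h-h(c)|\le2a\,\omega(c)\le h(c)/128 .$$

Thus $\tilde h>0$ there, which completes the proof of (i).

For (iii), note that the active ball contains the stationary point $x_c=c+\frac a2q_\infty$. On its inner part, (5.2) gives $\|\nabla\tilde h(x)\|\ge\theta\|x-x_c\|$. On its outer part, $\|\nabla\tilde h(x)-\nabla h(c)\|\le3a$, so

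$$\|\nabla\tilde h(x)\|\ge\omega(c)/2\ge\|x-x_c\|.\tag{5.5}$$

Finally, let $x$ lie outside the active balls. If $\omega(x)=0$, then $x\in Z$. Otherwise choose $i$ with $|i-\log_2\omega(x)|\le1/2$, and choose $c\in\mathcal C_i$ within $2^{i-4}$ of $x$. The ball at $c$ is active, and

$$\|x-x_c\|\le2^{i-4}+2^{i-10}\le\omega(x)=\|\nabla\tilde h(x)\|.\qquad\square$$

### 5.2 Slow convergence of the original I-ADMM

**Theorem 5.1** *There is an instance of (1.1), and a run of the I-ADMM of [2] with exact subproblem solutions, for which the basic hypotheses, (H1), (H3) and (H4) all hold, and for which the iterates converge to a point $w^*$ with*

$$\|w^k-w^*\|\ge\frac1{3\log k}\qquad\text{for all large }k .$$

*Proof* Let

$$G(t)=\int_0^{|t|}e^{-1/\tau}\,d\tau,\qquad h(y)=G(y_1)+\frac12y_2^2\quad(y\in\mathbb R^2).$$

Then $h\ge0$, and $\nabla h$ is $1$-Lipschitz because $0\le G''\le4e^{-2}$. Take $g=\tilde h$ with $\theta=1/16$ and any nest. Take $n_x=1$, $f=0$, $A=1$, $B=0$ and $b=0$.

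The range condition holds, and (H3) follows from Lemma 5.1(i). Furthermore,

$$\Omega^*=\{0\}\times Z\times\{0\},\qquad\nabla\mathcal L_\beta=(\beta x-\lambda,\ \nabla g(y),\ -x),$$

so Lemma 5.1(iii) gives (H1) globally.

Use proximal matrices $\eta I$ with $\alpha:=\beta\eta>L_0$, and start at $x^0=\lambda^0=0$, $y^0=(1,0)$. Then $x^k=\lambda^k=0$ for all $k$, and the expansion step has no effect. The inexactness criteria of [2] hold with $c_y=\eta$ and any $c_x>0$. Its parameter conditions hold when $c_x$ and the Lipschitz constant assigned to $\nabla f=0$ are small enough. The potential energy is nonnegative.

The $y$-subproblem is strongly convex. By Lemma 5.1(ii), its solution is $y^{k+1}=(t_{k+1},0)$, where $t_0=1$ and

$$t_k=t_{k+1}+e^{-1/t_{k+1}}/\alpha .$$

Thus $t_k\downarrow0$, so $w^*=0$ and (H4) holds. Since

$$\int_{t_{k+1}}^{t_k}e^{1/\tau}d\tau\le(t_k-t_{k+1})\,e^{1/t_{k+1}}=1/\alpha ,$$

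we obtain, once $t_k\le1/2$,

$$t_k\,e^{1/(2t_k)}\le\int_{t_k}^1e^{1/\tau}d\tau\le k/\alpha .$$

The function $te^{1/(2t)}$ decreases on $(0,1/2)$. So $t_k<1/(3\log k)$ would imply $k^{3/2}/(3\log k)\le k/\alpha$, which is false for large $k$. □

In this example, stationary points with positive objective values accumulate at the minimizer $0$. The KL property therefore fails there for every desingularizing function. Corollary 4.1 nevertheless applies.

### 5.3 A lower bound for all deterministic methods

A *first-order method* here queries the value and gradient of a function at adaptively chosen points. We use the following result of Hollender and Zampetakis [6].

> There is $c_1>0$ such that, for every deterministic first-order method and every sufficiently small $\epsilon>0$, some $h:\mathbb R^2\to[0,\infty)$ with $h(0)\le1$ and a $1$-Lipschitz gradient satisfies $\|\nabla h\|>\epsilon$ at the first $\lfloor c_1/\epsilon\rfloor$ queries. The threshold on $\epsilon$ does not depend on the method.

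**Theorem 5.2** *Let $p\ge2$ and $\kappa\ge16$, and let $\epsilon>0$ be sufficiently small in terms of $p$ and $\kappa$. For every deterministic first-order method there is $f:\mathbb R^p\to[0,\infty)$ with $f(0)\le1$, an $L_0$-Lipschitz gradient, and*

$$\mathrm{dist}\big(x,\{\nabla f=0\}\big)\le\kappa\|\nabla f(x)\|\qquad\text{for all }x,$$

*on which the method needs more than*

$$\frac{(\kappa/8)^p}{8\log\kappa}\,\log\frac1\epsilon$$

*queries to find a point with $\|\nabla f\|\le\epsilon$.*

*Proof* Put

$$\theta=1/\kappa,\qquad n_0=\lceil(\kappa/8)^p\rceil-1\ge\tfrac12(\kappa/8)^p,\qquad J=\Big\lfloor\frac{\log(1/\epsilon)}{2\log\kappa}\Big\rfloor .$$

For small $\epsilon$ we have $J\ge\max\{1,\log(1/\epsilon)/(4\log\kappa)\}$ and $2Jn_0\le c_1/\sqrt\epsilon$.

We will take $f=\tilde h$, where $h$ depends only on the first two coordinates. The nest is chosen while the method runs.

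*Simulating a query.* To answer a query at $x$, first query $h$ at $x$. Among the scales allowed by (5.3), at most one ball contains $x$. If there is one, query $h$ at its center $c$ to decide whether it is active. By (5.4), these data determine the answer, except when $x$ lies in the inner part of an active ball. In that case we also need the value and gradient of $\varphi_e$ at the *normalized point* $z=2(x-c)/a$.

*Choosing the nest.* Divide the first $Jn_0$ queries into phases $j=0,\dots,J-1$ of $n_0$ queries each. In phase $j$, the points $q_0,\dots,q_j$ are fixed, and we answer using (5.1) truncated after the term with index $j$.

By comparison of volumes, a maximal $2\theta^{j+1}$-separated subset of $\mathbb B(q_j,\theta^j/4)$ has at least $(8\theta)^{-p}>n_0$ points. The open balls of radius $\theta^{j+1}$ around them are disjoint. One of these balls therefore contains no normalized point of phase $j$. At the end of the phase we take it as $O_{j+1}$, using a fixed rule to break ties.

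By induction, all earlier normalized points lie outside $O_j\supset O_{j+1}$. The omitted terms of (5.1) vanish with their gradients outside $O_{j+1}$. So all answers agree with the full series, however the nest is continued after $q_J$.

*Choosing $h$.* The procedure just described is a deterministic first-order method for $h$, and it makes at most $2Jn_0$ queries. By the result of [6] with accuracy $\sqrt\epsilon$, there is an admissible $h$ such that $\omega>\sqrt\epsilon$ at all of them. Take $f=\tilde h$ for this $h$ and the resulting nest. Lemma 5.1 gives the required properties of $f$.

All normalized points lie outside $O_J$. Hence Lemma 5.1(ii), (5.2) and (5.5) show that each of the first $Jn_0$ queries satisfies

$$\|\nabla f(x)\|>\sqrt\epsilon\,\theta^J\ge\epsilon .$$

Finally, $Jn_0\ge(\kappa/8)^p\log(1/\epsilon)/(8\log\kappa)$. □

**Remark 5.1** With $g=0$, $A=I$, $B=-I$ and $b=0$, every function in the class of Theorem 5.2 gives an instance of (1.1). This instance satisfies the smoothness and range conditions and (H3), and its objective is bounded below. It also satisfies (4.1) globally with $\kappa^*=5\kappa$, and $\|\nabla f(x)\|\le\sqrt2\,\mathcal R(w,\zeta)$.

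Theorem 4.2 applies with $P_x=I$, with $P_y$ empty and with $\sigma=L_0$. Each $x$-subproblem is smooth and strongly convex, and $O(\log\kappa)$ gradient steps reach the required tolerance. An anchor may be skipped if the computed point leaves the prescribed ball. Indeed, since $W$ holds globally, Step 2 of the proof of Lemma 4.2 shows that this cannot happen for the anchor (4.8).

As $\epsilon\to0$, the optimal deterministic query complexity on this class is therefore $\log(1/\epsilon)$ times a factor lying between

$$\frac{(\kappa/8)^p}{8\log\kappa}\qquad\text{and}\qquad(C\kappa)^{p+2}\log\kappa,$$

where $C$ is an absolute constant.

## 6 Conclusion

We have shown that the linear convergence theorem of [2] holds without separation of stationary values and without a cluster point, once I-ADMM is followed by anchored restarts. Local weak convexity can be relaxed to uniform prox-regularity. For weakly convex problems with a stationary point and a level-independent error bound, the smoothness and range conditions can be removed as well. The original algorithm does not have these guarantees, and for $p\ge2$ the exponential dependence of the rate on the number $p$ of nonconvex directions is unavoidable for deterministic first-order methods.

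Our upper and lower bounds still differ by a factor $\kappa^2\log^2\kappa$ and by the constant in the base of the exponential. Closing this gap, and extending the lower bound to randomized methods, remain open.
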